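# Sharp Convergence Thresholds for an Inertial Forward-Backward Algorithm with Applications to Image Restoration Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inertial forward-backward algorithm of Janngam and Suantai with constant weights in $[0,1]$, a constant step size at most $1/L$, and inertial parameter $n/(n+\alpha)$, $\alpha\ge0$. Nesterov's method is a special case. Consider the convex problems whose objective grows at least like the $p$-th power of the distance to the solution set, where $p\ge2$. We prove that the iterates converge weakly on all these problems, from all initial points, if and only if either $\alpha\ge3$, or $\alpha>1$ and $p<4$. The main step is to construct, for every $\alpha<3$, a convex function on $\mathbb R^{13}$ with Lipschitz gradient and quartic growth on which a bounded sequence of iterates fails to converge. We also show that, with step size $1/L$, the parameter $n/(n+1)$ can fail on a LASSO problem in two variables.

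**MSC:** 47J25; 65K05; 90C25

**Keywords:** convex minimization problem; forward-backward algorithm; inertial parameter; growth condition; image restoration problem

## 1. Introduction

An image $x\in\mathbb R^d$ is often recovered from a blurred and noisy observation $b\approx Ax$ by solving the LASSO problem [1]

$$\min_x\ \|Ax-b\|_2^2+\lambda\|x\|_1,\qquad \lambda>0. \tag{1.1}$$

This is an instance of

$$\min_{x\in H}\ F(x):=f(x)+g(x), \tag{1.2}$$

where $H$ is a real Hilbert space, $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. We always assume that the solution set $Z$ is nonempty. It is the fixed point set of the forward-backward operator

$$T=\operatorname{prox}_{cg}(I-c\nabla f),\qquad 0<c\le 1/L.$$

The *inertial forward-backward algorithm* is

$$x_{n+1}=T\big(x_n+\theta_n(x_n-x_{n-1})\big), \tag{1.3}$$

and the standard family of inertial parameters is

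$$\theta_n=\frac{n}{n+\alpha},\qquad\alpha\ge0. \tag{1.4}$$

The value $\alpha=3$ corresponds to Nesterov's method [2] and to FISTA [3]. Chambolle and Dossal [4] proved weak convergence of the iterates for $\alpha>3$. The case $\alpha=3$ was settled in 2025 by Jang and Ryu [5] and by Boţ, Fadili and Nguyen [6]. For $0<\alpha<3$ the objective values converge at the rate $O(n^{-2\alpha/3})$, see [7, 8], but this does not determine the behavior of the iterates when $Z$ has several points.

More is known under geometric assumptions. Under an error bound condition, Wen, Chen and Pong [9] obtained linear convergence when $\sup\theta_n<1$, and Liu, Wang and Liu [10] obtained strong convergence for several rules with $\theta_n\to1$. Aujol, Dossal, Labarrière and Rondepierre [11] proved strong convergence under Hölderian growth when $\alpha$ is large enough.

Negative results are known for the continuous model $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$. Its trajectories can diverge for $\alpha\le1$, see [5, 12], and the recent preprint [13] constructs further nonconvergent trajectories for smooth convex potentials. Such examples do not transfer directly to (1.3), because a step of fixed size dissipates additional energy.

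Janngam and Suantai [14] replaced $T$ in (1.3) by a combination of three forward-backward steps and proved convergence when $\sum\theta_n<\infty$. Their deblurring experiments, however, use much larger parameters up to the last computed iterate. Among the six rules they compare, the best image comes from $n/(n+1)$, that is, from $\alpha=1$. This raises the question of how much inertia the algorithm can really bear, and whether problems such as (1.1) admit more than general convex problems do.

We answer this question for the family (1.4), with constant weights and step size. Suppose that $F-\min F$ grows at least like $\operatorname{dist}(\cdot,Z)^p$ near $Z$. Then the following table holds both for the algorithm of [14] and for (1.3).

| | $0\le\alpha\le1$ | $1<\alpha<3$ | $\alpha\ge3$ |
|---|---|---|---|
| $2\le p<4$ | can diverge | strong convergence | strong convergence |
| $p\ge4$, or no growth assumption | can diverge | can diverge | weak convergence |

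Thus the threshold for $\alpha$ jumps from $1$ to $3$ exactly at quartic growth. All our examples are finite-dimensional.

The main contribution is the middle column. We know of no earlier divergent example for (1.3) with a fixed step size and $1<\alpha<3$, and of no earlier identification of the exponent $4$. Weak convergence in the last column follows the arguments of [4–6], the first column adapts [12], and for (1.3) the convergence statement with $p=2$ should be regarded as a form of the results of [9, 10].

## 2. Preliminaries

Put $e=F-\min F$. For a differentiable function $\varphi$, let

$$B_\varphi(x,w)=\varphi(x)-\varphi(w)-\langle\nabla\varphi(w),x-w\rangle .$$

We write $u\lesssim v$ if $u\le Cv$ for a constant $C>0$, and $u\asymp v$ if $u\lesssim v\lesssim u$.

**Definition 2.1.** Let $p\ge2$. We say that $F$ has *growth of order $p$* if there are $\mu>0$ and $\rho\in(0,1]$ such that $e(x)\ge\mu\operatorname{dist}(x,Z)^p$ whenever $\operatorname{dist}(x,Z)\le\rho$.

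Growth of order $p$ implies growth of every larger order.

**Lemma 2.2** (cf. [15]). *If $F$ has growth of order $p$, then on each sublevel set of $F$ we have $\operatorname{dist}(0,\partial F(x))^2\gtrsim e(x)^{2-2/p}$.*

*Proof.* Let $d=\operatorname{dist}(x,Z)$. If $d>\rho$, convexity on the segment from $x$ to its projection onto $Z$ gives $e(x)\ge\mu\rho^{p-1}d$. Hence $d$ is bounded on a sublevel set, and $e(x)\gtrsim d^p$ there. Finally, $e(x)\le\|\xi\|d$ for every $\xi\in\partial F(x)$. ∎

**Lemma 2.3** ([16]). *Let $\varphi$ be proper, convex and lower semicontinuous, and let $K>0$.*

*(i) If $\varphi$ has a $K$-Lipschitz gradient, then $B_\varphi(x,w)\ge\frac1{2K}\|\nabla\varphi(x)-\nabla\varphi(w)\|^2$, and $\frac K2\|\cdot\|^2-\varphi$ is convex with $K$-Lipschitz gradient.*

*(ii) The Moreau envelope $\varphi^{[K]}(x)=\min_u\{\varphi(u)+\frac K2\|x-u\|^2\}$ is convex, has a $K$-Lipschitz gradient, and satisfies $\varphi^{[K]}\le\varphi$. Moreover, $\nabla\varphi^{[K]}(x)=\xi$ if and only if $\xi\in\partial\varphi(x-\xi/K)$.*

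The next lemma is the basic inequality of [3] with one more term retained. This term expresses the additional dissipation of the discrete method, whose role is discussed in [17]. Set

$$\hat e(x)=e(x)+\tfrac c2\operatorname{dist}(0,\partial F(x))^2 .$$

**Lemma 2.4.** *For $w\in H$ and $u\in\operatorname{dom}F$,*

$$\|Tw-u\|^2+2c\,\hat e(Tw)\le\|w-u\|^2+2c\,e(u).$$

*Proof.* Let $x=Tw$ and $\varphi=\frac1{2c}\|\cdot\|^2-f$. Since $(w-x)/c-\nabla f(w)\in\partial g(x)$, the vector $\xi=\nabla\varphi(w)-\nabla\varphi(x)$ belongs to $\partial F(x)$. Adding the subgradient inequalities for $g$ at $x$ and for $f$ at $w$ gives

$$F(u)\ge F(x)-B_f(x,w)+\tfrac1c\langle w-x,u-x\rangle
=F(x)+B_\varphi(x,w)+\tfrac1{2c}\big(\|x-u\|^2-\|w-u\|^2\big).$$

By Lemma 2.3(i), $B_\varphi(x,w)\ge\frac c2\|\xi\|^2$. ∎

## 3. Main Results

We consider the algorithm of [14] with constant weights and step size, and we allow the weights to take the values $0$ and $1$.

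**Algorithm 1**

1. **Initialization.** Fix $a,\beta,\gamma\in[0,1]$, $c\in(0,1/L]$ and $\theta_n\ge0$. Choose $x_0,x_1\in H$.
2. **Iterative step.** For $n\ge1$, compute

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\gamma)w_n+\gamma Tw_n,\\ y_n=(1-\beta)z_n+\beta Tz_n,\\ x_{n+1}=(1-a)Tz_n+aTy_n.\end{cases}$$

The choice $a=\gamma=0$ gives (1.3). We denote the map $w_n\mapsto x_{n+1}$ by $S$ and put

$$h=c(1+\gamma+a\beta),\qquad v_n=x_n-x_{n-1},\qquad e_n=e(x_n).$$

**Theorem 3.1.** *Fix $L>0$, $c\in(0,1/L]$, $a,\beta,\gamma\in[0,1]$, $p\ge2$ and $\alpha\ge0$, and let $\theta_n=n/(n+\alpha)$. The following are equivalent.*

*(i) For every problem (1.2) with growth of order $p$ and all $x_0,x_1$, Algorithm 1 converges weakly to a solution.*

*(ii) Statement (i) holds for all finite-dimensional problems.*

*(iii) Either $\alpha\ge3$, or $\alpha>1$ and $p<4$.*

The proof is completed at the end of this section.

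### 3.1. Convergence

We first show that $S$ obeys the inequality of a single step of size $h$.

**Lemma 3.2.** *Let $z,y$ be the intermediate points in the computation of $Sw$, and let $\bar e(w)=(1-a)\hat e(Tz)+a\hat e(Ty)$. Then $e(Sw)\le\bar e(w)$ and*

$$\|Sw-u\|^2+2h\,\bar e(w)\le\|w-u\|^2+2h\,e(u),\qquad u\in\operatorname{dom}F. \tag{3.1}$$

*Proof.* The first claim follows from convexity. Let $M=e^{[1/c]}$. Lemma 2.4 gives $\hat e(Tx)\le M(x)$ for all $x$. For $t\in[0,1]$ and $x'=(1-t)x+tTx$, it also gives

$$\|x'-u\|^2\le\|x-u\|^2-2ct\big(\hat e(Tx)-e(u)\big)-t(1-t)\|x-Tx\|^2 .$$

Since $2cM(x')\le2c\,e(Tx)+(1-t)^2\|x-Tx\|^2$, we obtain

$$\|x'-u\|^2\le\|x-u\|^2-2ct\big(\max\{\hat e(Tx),M(x')\}-e(u)\big). \tag{3.2}$$

Now $M(Tz)\le\hat e(Tz)\le M(z)$, so convexity of $M$ yields $\hat e(Ty)\le M(y)\le M(z)$. Hence

$$\bar e(w)\le\max\{\hat e(Tz),M(y)\}\le M(z).$$

Write $R=\bar e(w)-e(u)$. Two applications of (3.2), followed by Lemma 2.4, give

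$$\begin{aligned}\|z-u\|^2&\le\|w-u\|^2-2c\gamma R,\\ \|y-u\|^2&\le\|z-u\|^2-2c\beta R,\\ \|Sw-u\|^2&\le(1-a)\|z-u\|^2+a\|y-u\|^2-2cR.\end{aligned}$$

Substituting the first two inequalities into the third proves (3.1). ∎

**Theorem 3.3.** *Let $F$ have growth of order $p$, and let $\{x_n\}$ be generated by Algorithm 1.*

*(i) If $p=2$ and $\theta_n\le1$ for all large $n$, then there is $\bar\theta\in(0,1)$ such that*

$$\|v_n\|^2+e_n=O\Big(\prod_{k<n}\max\{\theta_k,\bar\theta\}^2\Big).$$

*(ii) If $2\le p<4$, $\alpha>1$ and $\theta_n\le n/(n+\alpha)$ for all large $n$, then $\sum\|v_n\|<\infty$ and $\{x_n\}$ converges strongly to a point of $Z$.*

*Proof.* For $n\ge2$ we have $x_n\in\operatorname{dom}F$. Inequality (3.1) with $w=w_n$ and $u=x_n$ reads

$$\|v_{n+1}\|^2+2h\,\bar e(w_n)\le\theta_n^2\|v_n\|^2+2he_n .$$

Thus $\|v_n\|^2+2he_n$ is eventually nonincreasing, and $\bar e(w_n)$ is bounded. Those of the points $Tz_n,Ty_n$ that have positive weight in $x_{n+1}$ therefore lie in a fixed sublevel set.

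Let $\nu=2-2/p\ge1$. By Lemma 2.2 and the convexity of $e$ and $e^\nu$, there is $\kappa>0$ with $\bar e(w_n)\ge e_{n+1}+\kappa e_{n+1}^\nu$. Consequently $W_n=\|v_n\|^2+2h(e_n+\kappa e_n^\nu)$ satisfies

$$W_{n+1}\le\theta_n^2\|v_n\|^2+2he_n. \tag{3.3}$$

If $p=2$, the right side is at most $\max\{\theta_n^2,(1+\kappa)^{-1}\}W_n$. This proves (i).

In (ii) we may assume $2<p<4$. Put $\tilde\theta_n=n/(n+\alpha)$. For large $n$, (3.3) gives

$$W_{n+1}\le\tilde\theta_n^2W_n+2h\max_{t\ge0}\big[(1-\tilde\theta_n^2)t-\kappa\tilde\theta_n^2t^\nu\big]\le\tilde\theta_n^2W_n+Cn^{-1-p/(p-2)},$$

because $1-\tilde\theta_n^2=O(1/n)$ and $\nu/(\nu-1)=1+p/(p-2)$. Since $\prod_{k<n}\tilde\theta_k\asymp n^{-\alpha}$, it follows that

$$W_n\lesssim n^{-2\alpha}\Big(1+\sum_{k<n}k^{2\alpha-1-p/(p-2)}\Big).$$

Hence $W_n=O(n^{-r})$ for every $r<\min\{2\alpha,p/(p-2)\}$. This minimum exceeds $2$, so $\sum\|v_n\|<\infty$. The limit of $\{x_n\}$ belongs to $Z$ because $e_n\to0$ and $F$ is lower semicontinuous. ∎

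Once (3.1) is available, the argument of [5, 6] applies to Algorithm 1. We include it for completeness.

**Proposition 3.4.** *If $\theta_n=n/(n+\alpha)$ with $\alpha\ge3$, then Algorithm 1 converges weakly to a point of $Z$ for every problem (1.2).*

*Proof.* Let $t_n=(n+\alpha-1)/(\alpha-1)$ and $u_n=x_{n-1}+t_nv_n$. Then $\theta_n=(t_n-1)/t_{n+1}$ and $t_{n+1}^2-t_{n+1}\le t_n^2$. For $x^*\in Z$, apply (3.1) with $u=(1-t_{n+1}^{-1})x_n+t_{n+1}^{-1}x^*$ and multiply by $t_{n+1}^2$. This shows that

$$2ht_n^2e_n+\|u_n-x^*\|^2$$

is nonincreasing for $n\ge2$. So $e_n\to0$, the sequence $\{u_n\}$ is bounded, and, by subtraction, $\langle u_n,x^*-x^{**}\rangle$ converges for all $x^*,x^{**}\in Z$.

We have $x_n=(1-t_n^{-1})x_{n-1}+t_n^{-1}u_n$ and $\sum t_n^{-1}=\infty$. Therefore $\{x_n\}$ is bounded and $\langle x_n,x^*-x^{**}\rangle$ converges too. Any two weak cluster points of $\{x_n\}$ lie in $Z$, and hence they coincide. ∎

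### 3.2. Divergence

The case $\alpha\le1$ rests on a discrete version of an argument in [12].

**Lemma 3.5.** *Let $\tau:\mathbb R\to\mathbb R$ be odd, continuous and strictly increasing, with $\tau(s)=s$ on $[-1,1]$ and $1<\tau(s)<s$ for $s>1$. Let $\{\theta_n\}$ be positive and bounded, with $\sum_n\prod_{k\le n}\theta_k=\infty$. Then the sequence $\{s_n\}$ generated by Algorithm 1, with $\tau$ in place of $T$ and $|s_1|>1$, does not converge.*

*Proof.* The corresponding map $S$ has all the properties listed for $\tau$. Suppose that $s_n\to s^*$. Then $w_n\to s^*$ and $Ss^*=s^*$, so $|s^*|\le1$. By symmetry we may assume $s^*\ge0$.

For large $n$ we have $w_n>-1$, and thus $v_{n+1}\le\theta_nv_n$. One negative $v_n$ with large $n$ would force $s_n\to-\infty$. So $\{s_n\}$ is eventually nondecreasing, which gives $s_{n+1}\le1$ and $w_n\le1$ for large $n$. Then $v_{n+1}=\theta_nv_n$, and convergence forces $v_n=0$. Hence $s_n=s^*$ for all large $n$.

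If $s_{n+1}=s_n=s^*$, injectivity of $S$ gives $w_n=s^*$, and so $s_{n-1}=s^*$. By backward induction $s_1=s^*$, a contradiction. ∎

We now come to the main construction.

**Theorem 3.6.** *Let $0\le\alpha<3$ and $\theta_n=n/(n+\alpha)$. Fix $L>0$, $c\in(0,1/L]$ and $a,\beta,\gamma\in[0,1]$. There are a convex function $f$ on $\mathbb R^{13}$ with $L$-Lipschitz gradient and points $x_0,x_1$ such that, with $g=0$:*

*(i) $Z$ is a compact segment of positive length, and $f$ has growth of order $4$;*

*(ii) the sequence $\{x_n\}$ of Algorithm 1 is bounded, and every point of $Z$ is a cluster point of it.*

We prescribe the iterates first and build $f$ afterwards by convex interpolation, an approach used for other methods in [18, 19]. Twelve coordinates describe six points circling the origin in six planes. They store an energy of order $n^{-2}$, which is enough to keep the last coordinate moving. A circular motion loses energy most slowly where the potential is nearly a cone. We therefore pass the energy from plane to plane, so that most of it always lies in such a region.

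*Proof.* **Step 1: An auxiliary potential.** Choose $\eta\in(0,1/10)$ with

$$\alpha\left(\tfrac23+13\eta\right)<2, \tag{3.4}$$

and choose $\Lambda>(4/\eta^2)^5$. Let $\psi$ be a $C^\infty$ convex function on $[0,\infty)$ that vanishes on $[0,1]$ and equals $r-2$ for $r\ge3$. Define

$$\phi(r)=\Lambda^{-4}r^4+\sum_{j\in\mathbb Z}\Lambda^{4j}\psi(\Lambda^{-j}r),\qquad \mathcal E(r)=\phi(r)+\tfrac12r\phi'(r).$$

The function $\phi$ is smooth, increasing and convex on $(0,\infty)$, and $\phi(\Lambda r)=\Lambda^4\phi(r)$. The function $\mathcal E$ is an increasing diffeomorphism of $(0,\infty)$, and $r\phi'\le2\mathcal E$.

On $[3,\Lambda]$ we have $\phi(r)=A_1r-A_2+\Lambda^{-4}r^4$, with $A_1\in[1,2]$ and $A_2\in[2,3]$. There $r\phi'-\phi\le6$, that is, $r\phi'\le\frac23\mathcal E+4$. Also $\mathcal E(3)\le10$ and $\mathcal E(\Lambda)\ge\Lambda$. By scaling,

$$r\phi'(r)\le\left(\tfrac23+\eta\right)\mathcal E(r)\quad\text{whenever }\mathcal E(r)\in\bigcup_{j\in\mathbb Z}\Lambda^{4j}\,[4/\eta,\Lambda]. \tag{3.5}$$

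Put $\phi_k=\Lambda^{4k/5}\phi$ for $1\le k\le5$ and $\phi_0(r)=\phi_1(\sqrt2\,r)$. Let $\mathcal E_k=\phi_k+\frac12r\phi_k'$. On $\mathbb C^6=\mathbb R^{12}$ define the convex function

$$\Phi(q)=\sum_{k=0}^5\phi_k(|q_k|).$$

By the choice of $\Lambda$, the open sets

$$I_k=\bigcup_{j\in\mathbb Z}\Lambda^{4j+4k/5}\,(4/\eta^2,\Lambda),\qquad 1\le k\le5,$$

cover $(0,\infty)$. Take a smooth partition of unity $\pi_1,\dots,\pi_5$ subordinate to them and invariant under multiplication of the argument by $\Lambda^4$. Set

$$\chi_0=\chi_1=\tfrac12\big((1-\eta)\pi_1+\eta/5\big),\qquad\chi_k=(1-\eta)\pi_k+\eta/5\quad(2\le k\le5).$$

These six functions are positive and their sum is $1$. For $E>0$ define $\rho_k=\rho_k(E)$ by $\mathcal E_k(\rho_k)=\chi_k(E)E$, and let

$$\Omega_k=\sqrt{\phi_k'(\rho_k)/\rho_k},\qquad V=\sum_{k=0}^5\rho_k^2\Omega_k^2,\qquad D=\sum_{k=0}^5\rho_k^2\Omega_k^4 .$$

Then $\rho_0=\rho_1/\sqrt2$ and $\Omega_0=\sqrt2\,\Omega_1$. By scaling, the quotients $\rho_k/E^{1/4}$, $\Omega_k/E^{1/4}$, $V/E$ and $D/E^{3/2}$ are smooth, positive and periodic functions of $\log E$.

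The $k$-th term of $V$ is $\rho_k\phi_k'(\rho_k)$, and the terms with $k=0$ and $k=1$ are equal. Let $k\ge1$. If $\chi_k(E)\le\eta$, the term is at most $2\eta E$. If $\chi_k(E)>\eta$, then $E\in I_k$, so (3.5) applies and the term is at most $(\frac23+\eta)\chi_k(E)E$. Therefore

$$V(E)\le\left(\tfrac23+13\eta\right)E. \tag{3.6}$$

**Step 2: The prescribed iterates.** Let $E(t)>0$, $t\ge1$, solve

$$E'=-\frac\alpha tV(E)-D(E),\qquad E(1)=1. \tag{3.7}$$

The solution is global because $0\le-E'\lesssim E$. The function $Y=t^2E$ satisfies

$$\frac{tY'}{Y}=2-\alpha\frac VE-\sqrt Y\,\frac{D}{E^{3/2}}.$$

By (3.4) and (3.6), the right side is positive for small $Y$ and negative for large $Y$, uniformly in $t$. Hence

$$E(t)\asymp t^{-2},\qquad -E'(t)\asymp t^{-3}. \tag{3.8}$$

In the variables $\zeta=\log t$ and $U=\log E$, equation (3.7) becomes $dU/d\zeta=-\alpha Q_1(U)-e^{\zeta+U/2}Q_2(U)$, where $Q_1,Q_2$ are smooth and periodic. Since $\zeta+U/2$ is bounded, so is each derivative of $U$ of positive order. Thus $r_k(t)=\rho_k(E(t))$ and $\omega_k(t)=\Omega_k(E(t))$ satisfy

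$$r_k\asymp\omega_k\asymp t^{-1/2},\qquad |r_k^{(j)}|+|\omega_k^{(j)}|=O(t^{-1/2-j})\quad(j\ge1).$$

Define a curve $q(t)\in\mathbb C^6$ by

$$q_k(t)=r_k(t)e^{\mathrm i\vartheta_k(t)},\qquad\vartheta_k(t)=\int_1^t\omega_k .$$

Then $q^{(j)}(t)=O(t^{-(1+j)/2})$, and the $k$-th component of $\nabla\Phi(q(t))$ is $r_k\omega_k^2e^{\mathrm i\vartheta_k}$.

Let $\delta\in(0,1)$ be a number to be fixed in Step 4. Until then, implied constants do not depend on $\delta$. Put

$$s_n=\delta\cos(\log n),\qquad X_n=(q(n),s_n)\in\mathbb R^{13}.$$

For $n\ge2$ define

$$G_{n+1}=X_n+\theta_n(X_n-X_{n-1})-X_{n+1}, \tag{3.9}$$

and write $G_n=(\nabla\Phi(q(n))+\varepsilon_n,\ \sigma_n)$. Thus

$$-\varepsilon_{n+1}=q(n+1)-2q(n)+q(n-1)+(1-\theta_n)\big(q(n)-q(n-1)\big)+\nabla\Phi(q(n+1)).$$

Expand at $t=n$. The terms $\pm r_k\omega_k^2e^{\mathrm i\vartheta_k}$ cancel, and the $k$-th component equals

$$\mathrm i\Big(2r_k'\omega_k+r_k\omega_k'+\frac\alpha nr_k\omega_k+r_k\omega_k^3\Big)e^{\mathrm i\vartheta_k}+O(n^{-5/2}). \tag{3.10}$$

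Since $\mathcal E_k(r_k)=\phi_k(r_k)+\frac12r_k^2\omega_k^2$, we have

$$\frac d{dt}\mathcal E_k(r_k)=r_k\omega_k(2r_k'\omega_k+r_k\omega_k').$$

Moreover $q_k'=(r_k'+\mathrm ir_k\omega_k)e^{\mathrm i\vartheta_k}$. The real inner product of $q'(n)$ with the vector of main terms in (3.10) is therefore $E'+\frac\alpha nV+D$, which vanishes by (3.7). As $q'(n+1)-q'(n)=O(n^{-3/2})$, we conclude that

$$\|\varepsilon_n\|\lesssim n^{-2},\qquad|\langle\varepsilon_n,q'(n)\rangle|\lesssim n^{-7/2}. \tag{3.11}$$

Taylor's formula in the last coordinate gives

$$|s_{n+1}-s_n|\le\delta/n,\qquad|\sigma_n|\lesssim\delta n^{-2},\qquad|\sigma_{n+1}-\sigma_n|\lesssim\delta n^{-3}. \tag{3.12}$$

In particular $\|G_n\|\lesssim n^{-3/2}$.

**Step 3: Separation of the iterates.** For distinct integers $j,l\ge3$, let $m=\min\{j,l\}$ and $d_{jl}=\|q(j)-q(l)\|$. We claim that

$$d_{jl}\gtrsim m^{-1/2}\min\{1,|j-l|/m\}, \tag{3.13}$$

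$$d_{jl}\gtrsim m^{-1}\min\{|j-l|,m^{1/4}\}. \tag{3.14}$$

We have $E(t)=\sum_k\mathcal E_k(|q_k(t)|)$ and $\mathcal E_k'(r)\lesssim r^3$, so $|E(j)-E(l)|\lesssim m^{-3/2}d_{jl}$. On the other hand, (3.8) gives $|E(j)-E(l)|\gtrsim m^{-2}\min\{1,|j-l|/m\}$. This proves (3.13), and also (3.14) when $|j-l|\ge m^{3/4}$.

Suppose that $|j-l|<m^{3/4}$, and let $\Delta=|\vartheta_1(j)-\vartheta_1(l)|\asymp|j-l|m^{-1/2}$. Since $\vartheta_0=\sqrt2\,\vartheta_1$,

$$d_{jl}\gtrsim m^{-1/2}\big(|e^{\mathrm i\Delta}-1|+|e^{\mathrm i\sqrt2\Delta}-1|\big).$$

If $\Delta\le\pi$, the bracket is $\gtrsim\Delta$. If $\Delta>\pi$, let $N_1\ge1$ and $N_2$ be integers nearest to $\Delta/2\pi$ and $\sqrt2\Delta/2\pi$. The bracket is then

$$\gtrsim|N_2-\sqrt2N_1|\ge\frac1{N_2+\sqrt2N_1}\gtrsim\frac1\Delta .$$

Hence $d_{jl}\gtrsim\min\{|j-l|/m,\ 1/|j-l|\}$, which gives (3.14).

It follows that

$$|\langle\varepsilon_l,q(j)-q(l)\rangle|\lesssim m^{-5/4}d_{jl}^2. \tag{3.15}$$

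Indeed, if $|j-l|\ge m^{1/4}$, the left side is $O(m^{-2}d_{jl})$, and $d_{jl}\gtrsim m^{-3/4}$. If $|j-l|<m^{1/4}$, then (3.11) and $q''=O(t^{-3/2})$ bound it by $O(m^{-7/2}|j-l|^2)$, which is $O(m^{-3/2}d_{jl}^2)$ by (3.14).

**Step 4: Convex interpolation.** For $\varphi=|\cdot|^4$ on $\mathbb C$,

$$B_\varphi(u,v)=(|u|^2-|v|^2)^2+2|v|^2|u-v|^2\ge\tfrac14\max\{|u|,|v|\}^2|u-v|^2 .$$

To see the inequality, use the second term if $|u|\le2|v|$ and the first term otherwise. Each $\phi_k(|\cdot|)-\Lambda^{-4}|\cdot|^4$ is convex, and every component of $q(m)$ has modulus $\asymp m^{-1/2}$. Therefore

$$B_\Phi(q(j),q(l))\gtrsim m^{-1}d_{jl}^2,\qquad B_\Phi(0,q(l))\gtrsim l^{-2}. \tag{3.16}$$

Let $b_n=-\sum_{k\ge n}\sigma_k(s_{k+1}-s_k)$, so that $|b_n|\lesssim\delta^2n^{-2}$. The number

$$R_{jl}=b_j-b_l-\sigma_l(s_j-s_l)$$

is $O(\delta^2m^{-2})$. Up to sign, it is also the sum of $(\sigma_k-\sigma_l)(s_{k+1}-s_k)$ over $m\le k<\max\{j,l\}$, so it is $O(\delta^2m^{-4}|j-l|^2)$ by (3.12). These two bounds and (3.13) yield

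$$|R_{jl}|\lesssim\delta^2m^{-1}d_{jl}^2. \tag{3.17}$$

Define affine functions on $\mathbb R^{13}$ by

$$\ell_n(X)=\Phi(q(n))+b_n+\langle G_n,X-X_n\rangle ,$$

and let $Z=\{0\}\times[-\delta,\delta]$. Then

$$\ell_j(X_j)-\ell_l(X_j)=B_\Phi(q(j),q(l))-\langle\varepsilon_l,q(j)-q(l)\rangle+R_{jl},$$

$$\ell_l(0,s)=-B_\Phi(0,q(l))+O(l^{-5/2})+O(\delta^2l^{-2})\qquad(|s|\le\delta).$$

By (3.15)–(3.17) and $\Phi(q(j))\asymp j^{-2}$, we can fix $\delta$ small and $n_0$ large so that, for distinct $j,l\ge n_0$,

$$\ell_j(X_j)-\ell_l(X_j)\gtrsim m^{-1}d_{jl}^2,\qquad\ell_l\le0\text{ on }Z,\qquad\ell_j(X_j)\asymp j^{-2}. \tag{3.18}$$

The gradient of $\Phi$ is $O(r^2)$-Lipschitz on the ball of radius $r$ about the origin. Since $d_{jl}\gtrsim1/m$, we get

$$\|G_j-G_l\|\lesssim m^{-1}d_{jl}+m^{-2}\lesssim m^{-1}d_{jl}.$$

Together with (3.18) and $d_{jl}\gtrsim1/j$, this gives $\kappa_1>0$ such that $\ell_j\ge\ell_l$ on the ball $\mathcal B_j$ with center $X_j$ and radius $\kappa_1/j$, for all $j,l\ge n_0$.

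On $\mathcal B_j$ we have $\ell_j=\ell_j(X_j)+O(j^{-5/2})$ and $\operatorname{dist}(\cdot,Z)^4\lesssim j^{-2}$. After increasing $n_0$, we can thus choose $\kappa_2>0$ with $\ell_j\ge\kappa_2\operatorname{dist}(\cdot,Z)^4$ on $\mathcal B_j$ for all $j\ge n_0$. The function

$$P=\max\Big\{\kappa_2\operatorname{dist}(\cdot,Z)^4,\ \sup_{l\ge n_0}\ell_l\Big\}$$

is finite, convex and nonnegative. It vanishes exactly on $Z$, and it equals $\ell_j$ on $\mathcal B_j$ for $j\ge n_0$.

**Step 5: The objective and the initial points.** Let $K=\min\{1/2,hL\}$ and $f=P^{[K]}/h$. Then $f$ is convex with $L$-Lipschitz gradient, and it vanishes on $Z$. With $d=\operatorname{dist}(x,Z)$,

$$hf(x)\ge\min\{\kappa_2d^4/16,\ Kd^2/8\}.$$

This proves (i).

Since $\|G_j\|=O(j^{-3/2})$, Lemma 2.3(ii) shows that, for large $j$, we have $\nabla f=G_j/h$ on the ball with center $X_j$ and radius $\kappa_1/(2j)$. When $g=0$,

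$$w-Sw=c\big[\gamma\nabla f(w)+(1-a+a\beta)\nabla f(z)+a\nabla f(y)\big], \tag{3.19}$$

and the coefficients on the right add up to $h$.

Take $w=X_n+\theta_n(X_n-X_{n-1})=X_{n+1}+G_{n+1}$. For large $n$, the points $w$, $z$ and $y$ lie successively within $O(n^{-3/2})$ of $X_{n+1}$. All three gradients in (3.19) then equal $G_{n+1}/h$, and so $Sw=X_{n+1}$. Thus $\{X_n\}$ obeys Algorithm 1 from some index on.

The points $z$ and $y$ are nonexpansive functions of $w$. By (3.19), $I-S$ is $K$-Lipschitz with $K<1$, so $S$ is a bijection. We can therefore run the algorithm backward by

$$x_{n-1}=x_n-\theta_n^{-1}\big(S^{-1}x_{n+1}-x_n\big).$$

This produces $x_0,x_1$ for which $x_n=X_n$ for all large $n$. Finally, $q(n)\to0$, and the cluster points of $\delta\cos(\log n)$ fill $[-\delta,\delta]$. This proves (ii). ∎

*Proof of Theorem 3.1.* Theorem 3.3(ii) and Proposition 3.4 show that (iii) implies (i), and (i) clearly implies (ii).

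Suppose that (iii) fails. If $\alpha<3$ and $p\ge4$, then (ii) fails by Theorem 3.6. In the remaining case $\alpha\le1$, so $\prod_{k\le n}\theta_k\asymp n^{-\alpha}$ is not summable. Take $H=\mathbb R$, $g=0$ and $f(s)=\frac L4\max\{|s|-1,0\}^2$. This function has growth of order $2$, hence of order $p$, and its forward-backward operator satisfies the assumptions of Lemma 3.5. So (ii) fails again. ∎

## 4. Application to Nesterov's Method

Algorithm 1 allows any initial pair, whereas Nesterov's method is usually started from rest. One more variable gives a divergent example of this kind.

**Theorem 4.1.** *Let $0\le\alpha<3$ and $L>0$. There is a convex function $\tilde f$ on $\mathbb R^{14}$, with $L$-Lipschitz gradient, a nonempty set of minimizers and growth of order $4$, for which the iteration*

$$\tilde w_n=\tilde x_n+\frac n{n+\alpha}(\tilde x_n-\tilde x_{n-1}),\qquad\tilde x_{n+1}=\tilde w_n-\frac1L\nabla\tilde f(\tilde w_n)$$

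*does not converge for some $\tilde x_0=\tilde x_1$. If $\alpha>1$, this divergent sequence is bounded.*

*Proof.* Choose $\epsilon\in(0,1)$ with $(1-\epsilon)(1+\theta_2)>1$. Apply Theorem 3.6 with $a=\gamma=0$, $c=1/L$ and Lipschitz constant $\epsilon L$, and let $f$, $Z$, $\{x_n\}$, $\{w_n\}$ be the result. For $R>0$ put $u=(Tx_1-x_2,R)$ and

$$C=\Big\{X\in\mathbb R^{14}:\langle u,X-(x_1,0)\rangle\le-\frac{\|u\|^2}{1-\epsilon}\Big\},$$

$$\tilde f(x,\zeta)=f(x)+\frac{(1-\epsilon)L}{2}\operatorname{dist}((x,\zeta),C)^2 .$$

This function is convex with $L$-Lipschitz gradient. Its minimizers form the nonempty set $(Z\times\mathbb R)\cap C$. Moving $x$ to $Z$ and then lowering $\zeta$ shows that the distance to this set is $\lesssim\operatorname{dist}(x,Z)+\operatorname{dist}((x,\zeta),C)$. Hence $\tilde f$ has growth of order $4$.

Start from $\tilde x_0=\tilde x_1=(x_1,0)$. The gradient of the second term of $\tilde f$ at this point is $Lu$, so $\tilde x_2=(x_2,-R)$. Define $\zeta_1=0$, $\zeta_2=-R$ and $\zeta_{n+1}=\zeta_n+\theta_n(\zeta_n-\zeta_{n-1})$ for $n\ge2$. Then $\zeta_{n+1}\le-(1+\theta_2)R$ for $n\ge2$. Since $\{w_n\}$ is bounded,

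$$\langle u,(w_n,\zeta_{n+1})-(x_1,0)\rangle\le O(1)-(1+\theta_2)R^2,$$

uniformly in $n\ge2$ and $R$. For large $R$, all the points $(w_n,\zeta_{n+1})$, $n\ge2$, therefore lie in $C$. By induction $\tilde x_n=(x_n,\zeta_n)$ for $n\ge1$, and this sequence does not converge. If $\alpha>1$, then $\{\zeta_n\}$ is bounded. ∎

## 5. Application to the Image Restoration Problem

For the LASSO, the condition $\sum\theta_n<\infty$ of [14] can be replaced by one that is both necessary and sufficient among convergent inertial sequences.

**Theorem 5.1.** *Let $\{\theta_n\}$ be a convergent sequence of positive numbers with $\theta_n\le1$ for all large $n$, and fix $a,\beta,\gamma\in[0,1]$. Algorithm 1 with $c=1/L$, $L=2\|A\|^2$, converges to a solution for every problem (1.1) with $A\ne0$ and every initial pair if and only if*

$$\sum_{n=1}^\infty\ \prod_{k=1}^n\theta_k<\infty. \tag{5.1}$$

*Proof.* The LASSO has growth of order $2$ (see [15]), and we recall why. If $\bar x\in Z$, then $e(x)=\|A(x-\bar x)\|^2+Q(x)$, where

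$$Q(x)=\lambda\|x\|_1-\lambda\|\bar x\|_1+2\langle A\bar x-b,A(x-\bar x)\rangle .$$

The function $Q$ is a maximum of finitely many affine functions, and it is nonnegative by the optimality of $\bar x$. So $Z=\{x:Ax=A\bar x,\ Q(x)\le0\}$. By Hoffman's theorem [20], the distance to the solution set of a consistent finite linear system is at most a constant times the largest violation. Hence $\operatorname{dist}(x,Z)\lesssim\sqrt{e(x)}+e(x)$, which gives growth of order $2$.

Assume (5.1) and apply Theorem 3.3(i). If $\lim\theta_n<1$, the products there decay geometrically. If $\lim\theta_n=1$, then $\max\{\theta_k,\bar\theta\}=\theta_k$ for large $k$. In both cases $\sum\|v_n\|<\infty$ and $e_n\to0$, so $\{x_n\}$ converges to a solution.

If (5.1) fails, consider

$$F(\xi_1,\xi_2)=(\xi_1+\xi_2-4)^2+4(|\xi_1|+|\xi_2|), \tag{5.2}$$

for which $c=1/4$. Let $s(x)=(\xi_1-\xi_2)/2$, and let $J(t)=\operatorname{sign}(t)\max\{|t|-1,0\}$. Then

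$$Tx=\big(J(2+s(x)),\ J(2-s(x))\big).$$

Thus $s(Tx)=\tau(s(x))$, where $\tau$ is odd and

$$\tau(s)=\begin{cases}s,&0\le s\le1,\\(1+s)/2,&1\le s\le3,\\s-1,&s\ge3.\end{cases}$$

Since $s$ is linear, the numbers $s(x_n)$ follow Algorithm 1 with $\tau$ in place of $T$. By Lemma 3.5 they do not converge when $x_0=x_1=(4,0)$. ∎

Table 1 applies Theorem 5.1 to the six rules in [14, Table 4]. Here each rule is used for all $n$, whereas in [14] it is replaced by $2^{-n}$ from the stopping index on.

**Table 1.** The inertial rules of [14], with constant weights and $c=1/L$.

| $\theta_n$ | Behavior on problem (1.1) |
|---|---|
| $2^{-n}$, $\ 500/n^2$, $\ 0.5$, $\ 0.99$ | linear convergence on every instance |
| $n/(n+1)$, $\ 1$ | divergence on (5.2) from $x_0=x_1=(4,0)$ |

The rule $n/(n+1)$, which gave the best restorations in [14], thus lies exactly at the endpoint where the guarantee of convergence is lost. Replacing it by $n/(n+1+\epsilon)$, for any $\epsilon>0$, gives convergence on every LASSO problem without switching the inertia off.

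## References

[1] R. Tibshirani, Regression shrinkage and selection via the lasso, J. R. Stat. Soc. Ser. B 58 (1996) 267–288.

[2] Y. Nesterov, A method for solving the convex programming problem with convergence rate $O(1/k^2)$, Dokl. Akad. Nauk SSSR 269 (1983) 543–547.

[3] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.

[4] A. Chambolle, C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", J. Optim. Theory Appl. 166 (2015) 968–982.

[5] U. Jang, E.K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513 (2025).

[6] R.I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715 (2025).

[7] H. Attouch, Z. Chbani, H. Riahi, Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$, ESAIM Control Optim. Calc. Var. 25 (2019) Article No. 2.

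[8] V. Apidopoulos, J.-F. Aujol, C. Dossal, Convergence rate of inertial forward-backward algorithm beyond Nesterov's rule, Math. Program. 180 (2020) 137–156.

[9] B. Wen, X. Chen, T.K. Pong, Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems, SIAM J. Optim. 27 (2017) 124–145.

[10] H. Liu, T. Wang, Z. Liu, Convergence rate of inertial forward-backward algorithms based on the local error bound condition, IMA J. Numer. Anal. 44 (2024).

[11] J.-F. Aujol, C. Dossal, H. Labarrière, A. Rondepierre, Strong convergence of FISTA iterates under Hölderian and quadratic growth conditions, preprint (2024).

[12] A. Cabot, H. Engler, S. Gadat, On the long time behavior of second order differential equations with asymptotically small dissipation, Trans. Amer. Math. Soc. 361 (2009) 5983–6017.

[13] Nonconvergent Nesterov trajectories for smooth convex objectives, arXiv:2612.36924 (2026).

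[14] K. Janngam, S. Suantai, An accelerated forward-backward algorithm with applications to image restoration problems, Thai J. Math. 19 (2) (2021) 325–339.

[15] J. Bolte, T.P. Nguyen, J. Peypouquet, B.W. Suter, From error bounds to the complexity of first-order descent methods for convex functions, Math. Program. 165 (2017) 471–507.

[16] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd Edition, Springer, 2017.

[17] B. Shi, S.S. Du, M.I. Jordan, W.J. Su, Understanding the acceleration phenomenon via high-resolution differential equations, Math. Program. 195 (2022) 79–148.

[18] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022) 553–603.

[19] B. Goujaud, A. Dieuleveut, A. Taylor, Counter-examples in first-order optimization: a constructive approach, arXiv:2303.10503 (2023).

[20] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.
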